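# Sparse + Group-Sparse Support Recovery: A Quadratic Barrier for Every Convex Regularizer on Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex penalties are recommended for sparse and sparse + group-sparse ("dirty") models because they recover the support under milder conditions and from fewer samples than convex ones. The evidence concerns particular convex penalties, and leaves open that a better one could do as well. We show that none can. Consider least squares with $n$ observations, $p$ variables, $s$ active single variables and $s_{\mathcal G}$ active groups of size $m\lesssim s/\log p$. On any design, a convex regularizer that recovers every such support with polynomially bounded error needs $n\gtrsim\min\{p,(s+s_{\mathcal G})(s+ms_{\mathcal G})\}$, up to logarithmic factors. The regularizer may depend on the design, and its tuning parameter may be chosen with knowledge of the truth. The bound is tight up to logarithms, whereas a non-convex penalty needs only $n\gtrsim(s+ms_{\mathcal G})\log p$. For ordinary sparse regression, the error forced by convex support recovery is exponential in $s/\sqrt n$.

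## 1. Introduction

Regularized estimators in high dimensions are asked both to estimate a parameter and to identify its support. For estimation, convex regularizers work under weak conditions. This includes *dirty models*, where the parameter is the sum of a sparse and a group-sparse component (Jalali et al., 2010). Yang & Lozano (2017) showed that restricted strong convexity alone gives $\ell_2$ error bounds for these models.

For support recovery, the known guarantees for convex regularizers also require an incoherence condition on the design. Non-convex penalties do not (Zhang, 2010; Zhang, 2013; Loh & Wainwright, 2017). On this basis Yang & Lozano make a case for non-convex dirty models, arguing that they need milder conditions and smaller samples.

Their comparison is with the guarantees for one convex penalty. A regularizer could couple the coordinates in some other way, or be built from the design so as to undo its correlations. The case for non-convexity therefore depends on the following question: *Can any convex regularizer recover supports at the sample size of non-convex ones, while retaining some accuracy?*

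We give a negative answer and determine the price of convexity. Write

$$k=s+s_{\mathcal G},\qquad d=s+ms_{\mathcal G}$$

for the numbers of selected objects and of active coordinates. For $s\ge Cm\log p$ and $p\ge d^2$, the sample sizes for recovering all supports are as follows, up to logarithmic factors.

| | Best design | Gaussian design |
|---|---|---|
| Best convex regularizer | $kd$ | $d^2$ |
| Non-convex penalty | $d$ | $d$ |

Our contribution is the lower bounds in the first row. Without groups both equal $s^2$, so the square-root bottleneck of coherence-based analyses is a property of convexity itself. With groups and a Gaussian design, no convex regularizer improves on the plain Lasso by more than logarithmic factors.

The proof never examines the form of the regularizer. Each successful fit reveals that certain other parameters have a larger penalty. We construct a finite list of signals for which these comparisons form a cycle.

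Section 2 gives the setup and Section 3 discusses earlier lower bounds. Section 4 develops the cycle argument, and Section 5 states the resulting limits of convex regularization. Section 6 gives matching upper bounds. All proofs are in the appendix.

## 2. Sparse + Group-Sparse Support Recovery: Setup and Formulations

We observe

$$y=X\theta^*+w,\qquad w\sim N(0,\sigma^2I_n),$$

with a fixed design $X\in\mathbb R^{n\times p}$. The indices are partitioned into known groups of size $m$, and $G(j)$ is the group containing $j$. Ordinary sparse regression is the case $m=1$, $s_{\mathcal G}=0$. Multi-task regression is the case of a block-diagonal $X$, with $n$ the total number of observations.

We assume $m\le s$ and $d\le p$. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

### 2.1. Signals and designs

A set is *admissible* if it is a union of at most $s_{\mathcal G}$ groups and at most $s$ single indices. It is *extendable* if $s-1$ single indices suffice. For $b\ge1$, let

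$$\Theta(b)=\{\theta:\ \operatorname{supp}\theta\text{ is admissible and }|\theta_j|\ge b\sigma/\sqrt n\text{ on }\operatorname{supp}\theta\}.$$

Let $A=X/\sqrt n$, with columns $a_j$. Let $V_U$ be the span of the columns in $U$, let $P_U$ be the orthogonal projection onto $V_U$, and let $P_U^\perp=I-P_U$. We use two conditions.

**(A1)** $\|A_G\|\le1$ for every group $G$.

**(A2)** $\|P_U^\perp a_j\|\ge\nu>0$ for every extendable $U$ and every $j\notin U$.

Condition (A1) is the usual normalization. Condition (A2) follows from restricted strong convexity on admissible supports, and some such condition is necessary for any method. Indeed, there are two signals in $\Theta(b)$ with supports $U$ and $U\cup\{j\}$ whose means are at distance $b\sigma\|P_U^\perp a_j\|$. Recovering both supports with probability $2/3$ forces $\|P_U^\perp a_j\|\ge1/(2b)$. At the standard signal level $b\asymp\sqrt{\log p}$, every design that permits support recovery thus has $\nu\gtrsim1/\sqrt{\log p}$.

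### 2.2. Convex regularizers with arbitrary tuning

Let $R:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be convex. It may depend on $X$ and on all the parameters above, but not on $y$. Its *path* is the set of all $\hat\theta$ with

$$\hat\theta\in\operatorname{argmin}\{\|y-X\theta\|:\ R(\theta)\le R(\hat\theta)\}.\tag{1}$$

The path contains every solution of the penalized, square-root and constrained least squares programs, for every value of the tuning parameter. The convex dirty model corresponds to

$$R(\theta)=\inf_{\alpha+\beta=\theta}\{\|\alpha\|_1+(\lambda_2/\lambda_1)\|\beta\|_{1,a}\},$$

with the ratio $\lambda_2/\lambda_1$ fixed in advance.

We call $R$ **$(b,E)$-selective** if, for every $\theta^*\in\Theta(b)$, with probability at least $2/3$ its path contains some $\hat\theta$ satisfying

$$\operatorname{supp}\hat\theta\subseteq\operatorname{supp}\theta^*\qquad\text{and}\qquad\|X(\hat\theta-\theta^*)\|\le E\sigma.\tag{2}$$

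This is a weak requirement. An oracle may pick the point on the path, and false negatives are allowed. The usual error level is $E\asymp\sqrt{d\log p}$, but we will allow both $b$ and $E$ to be arbitrary polynomials in $p$.

## 3. Incoherence: necessary in prior work, but one regularizer at a time

The irrepresentable condition is essentially necessary for the Lasso to select correctly (Zhao & Yu, 2006; Wainwright, 2009). Analogues hold for the group Lasso (Bach, 2008), for geometrically decomposable penalties (Lee et al., 2015) and for partly smooth penalties (Vaiter et al., 2018). Each condition involves the regularizer. Its failure for one regularizer says nothing about another.

Known lower bounds for whole classes of penalties have a different scope. Bellec (2018) bounds the prediction error of a convex estimator from below through compatibility constants and a noise barrier. Celentano & Montanari (2022) exhibit a gap between convex penalties and Bayes message passing for Gaussian designs with $n\asymp p$. Zhang et al. (2017) construct an ill-conditioned design on which coordinate-separable penalties have local optima that predict poorly.

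Quadratic sample sizes also occur in earlier work. Coherence-based guarantees for the Lasso (Tropp, 2006) need $n\gtrsim s^2$ because of the Welch (1974) bound, but these are sufficient conditions. Chen et al. (2026) prove a quadratic lower bound for $\ell_\infty$ recovery when the noise, as well as the signal, is chosen adversarially. Our noise is Gaussian, and non-convex methods succeed with nearly linear sample size.

The order of quantifiers matters. We fix the design and ask for success at every signal, as guarantees based on restricted strong convexity do. If the signal is fixed before an isotropic design is drawn, or has random support and signs, the Lasso can succeed with $n\asymp s\log p$ (Wainwright, 2009; Candès & Plan, 2009).

We need an obstruction that involves only the design, and that is present in every design with too few rows.

## 4. The key strategy: a staircase of projections that returns to its start

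Suppose that a fit lies in $V_U$ and is close to the true mean. Orthogonally to $V_U$, its residual is pure noise. Optimality in (1) then shows that, for a suitable noise vector, moving away from $V_U$ in a nearly orthogonal direction increases the penalty. So a nearly orthogonal projection onto $V_U$ decreases the penalty, and such steps cannot form a loop. This is the revealed preference argument of Houthakker (1950) and Afriat (1967), applied to regression.

An **$H$-staircase** consists of admissible sets $U_1,\dots,U_N$ and points $x_t\in V_{U_t}$, indexed cyclically, such that for every $t$

$$\underbrace{\|P_{U_t}^\perp x_{t-1}\|}_{\ell_t}\;>\;4H\underbrace{\|P_{U_t}x_{t-1}-x_t\|}_{e_t}\;+\;8H^2.\tag{3}$$

**Proposition 1.** *Assume (A1), and suppose there is an $H$-staircase with $H=E+5b\sqrt d$. Then for every convex $R$ there is a $\theta^*\in\Theta(b)$ at which, with probability at least $0.39$, no point of the path satisfies (2). Moreover, $\|X\theta^*\|/\sigma\le\max_t\|x_t\|+b\sqrt d$.*

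Staircases exist when columns remain correlated after any admissible regression. The following condition has parameters $\omega>0$ and $0<r\le m$.

**(S)** There is a nonempty index set $J$ with the following property. Let $j\in J$, and let $S$ be extendable with $j\notin S\supseteq G(j)\setminus\{j\}$. Then there are a group $G\ne G(j)$, a set $I\subseteq J\cap G$ with $|I|\ge r$, and a number $\tau\ge\omega\sqrt{m/|I|}$ such that

$$\tau\le|\langle a_i,P_S^\perp a_j\rangle|\le\tfrac32\tau\qquad\text{for all }i\in I.$$

**Proposition 2.** *Assume (A1), (A2) and (S), and put $\Lambda_0=\omega\nu^2\sqrt{(s+rs_{\mathcal G})d}\,/384$. Let $D$ be an integer with $1\le D\le s/(4m)$, and let $1\le H\le(\nu/64)(\Lambda_0/D)^D$. Then there is an $H$-staircase whose points have norm at most $408H^3\nu^{-2}(2/\omega)^D$.*

Condition (S) cannot be avoided in high dimensions. Put $L=\log(2/\nu)\log(em)$.

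**Proposition 3.** *Every design with (A1), (A2) and $p\ge8n\log(2/\nu)$ satisfies (S) with $r=1$ and $\omega=\nu^2/(6\sqrt{nL})$.*

**Illustrative example.** Take $m=1$, and suppose the correlations between columns have size about $n^{-1/2}$. Project one column onto $s/D$ others. The Euclidean norm decreases, but the new coefficients have total absolute value about $s/(D\sqrt n)$.

Now remove these coefficients one at a time, each by the same procedure, down to depth $D$. At most $s$ columns are in use at any moment, yet the trajectory has length about $(s/(D\sqrt n))^D$. When $s\gg\sqrt n$, a tiny tilt at each step accumulates into enough displacement to close the loop. Lengths of trajectories of projections have been bounded from above by Güntürk & Thao (2019); here we need lower bounds.

## 5. Statistical Limits of Models with Convex Regularizers

The three propositions together give our main result.

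**Theorem 1.** *Let $X$ satisfy (A1) and (A2), with $p\ge8n\log(2/\nu)$, and put*

$$\Lambda=\frac{\nu^4}{2304}\sqrt{\frac{(s+s_{\mathcal G})(s+ms_{\mathcal G})}{nL}}.$$

*Suppose that for some integer $1\le D\le s/(4m)$,*

$$H:=E+5b\sqrt d\ \le\ \frac{\nu}{64}\Big(\frac{\Lambda}{D}\Big)^D.\tag{4}$$

*Then no convex regularizer is $(b,E)$-selective. More precisely, for each convex $R$ there is a $\theta^*\in\Theta(b)$ with*

$$\|X\theta^*\|\le410\,\sigma H^3\nu^{-2}\big(12\sqrt{nL}/\nu^2\big)^D\tag{5}$$

*at which, with probability at least $0.39$, every point of the path has either a false positive or prediction error greater than $E\sigma$.*

**Remarks.** For ordinary sparse regression with constant $\nu$ and $\Lambda\ge e$, take $D=\lfloor\Lambda/e\rfloor$. Every selective convex regularizer then has

$$E+5b\sqrt s\ \ge\ c\exp(cs/\sqrt n).$$

Ruling out polynomial error does not require exponentially large signals. Suppose that $\nu$ is constant, $kd\ge n^{1+\eta}$ for a fixed $\eta>0$, $s/m\to\infty$, and $b,E$ are polynomial in $n$. Then a constant $D$ satisfies (4), and the bound (5) is polynomial in $n$.

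The proof uses only convexity of the sublevel sets of $R$, so the theorem also covers quasi-convex regularizers. We have not optimized the constants.

**Sample size.** Taking $D\asymp\log p$ gives the following.

**Corollary 1.** *Fix $\nu$ and $a\ge1$, and let $c,C$ depend only on them. Let $s\ge Cm\log p$, and let $X$ satisfy (A1) and (A2). If some convex regularizer is $(b,E)$-selective with $b,E\le p^a$, then*

$$n\ \ge\ c\,\min\Big\{p,\ \frac{(s+s_{\mathcal G})(s+ms_{\mathcal G})}{\log^2p\,\log(em)}\Big\}.$$

**Gaussian designs.** On a typical design the barrier is higher. We use entries of variance $1/4$ only to meet the normalization (A1).

**Corollary 2.** *Let $X$ have independent $N(0,1/4)$ entries, with $Cd\log(ep/d)\le n\le p/C$. With probability at least $1-Ce^{-cn}$, Theorem 1 holds with $\nu=1/4$ and with $\Lambda$ replaced by $cd/\sqrt n$. Under the hypotheses of Corollary 1, selectivity then requires $n\ge cd^2/\log^2p$.*

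The sparse and group-sparse structures interact here. The group component lets our construction keep many coordinates active, and the sparse component lets it remove them individually. This overlap between the two structures is harmless for $\ell_2$ error, as Yang & Lozano (2017) showed.

**Well-conditioned designs.** More data cannot replace incoherence, even in low dimensions.

**Corollary 3.** *Let $m=1$ and $s_{\mathcal G}=0$. For every large $s$ there is a matrix $\Sigma$, of dimension $p\le Cs$ and with eigenvalues in $[1/2,C]$, with the following property. For every $n\ge p$ and every $X$ with $X^\top X/n=\Sigma$, no convex regularizer is $(e^{c\sqrt s},e^{c\sqrt s})$-selective.*

## 6. Matching Guarantees for Convex and Non-convex Penalties

Both lower bounds on the sample size are attained by the Lasso, up to logarithms.

**Proposition 4.** *There is a design with $n\le Ckd\log p$, satisfying (A1) and (A2) with $\nu=1/4$, on which the Lasso is $(C\sqrt{\log p},C\sqrt{d\log p})$-selective. It recovers each support exactly with probability at least $1-2/p$. With probability at least $1-1/p$, the same is true of a design with independent $N(0,1/4)$ entries and $n\ge Cd^2\log p$.*

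Here and below, $p$ exceeds an absolute constant. The term $p$ in Corollary 1 is attained by an orthogonal design.

For the non-convex side, consider the capped-$\ell_1$ penalty $\lambda\sum_j\min\{|\theta_j|,b\sigma/(2\sqrt n)\}$. Its multi-stage algorithm starts from $T_0=\emptyset$ and iterates

$$\theta^{t+1}\in\operatorname*{argmin}_\theta\ \frac1{2n}\|y-X\theta\|^2+\lambda\|\theta_{T_t^c}\|_1,\qquad T_{t+1}=\Big\{j:|\theta_j^{t+1}|\ge\frac{b\sigma}{2\sqrt n}\Big\}.$$

The following is essentially due to Zhang (2013). We include it to complete the comparison on the same class of signals.

**Proposition 5.** *Assume (A1), and suppose that $\|A\Delta\|^2\ge\kappa\|\Delta\|^2$ whenever $\|\Delta\|_1\le3\sqrt d\,\|\Delta\|$. Let $\lambda=4\sigma\sqrt{\log p/n}$ and $b\ge24\sqrt{\log p}/\kappa$. For every $\theta^*\in\Theta(b)$, with probability at least $1-4/p$, every iterate with $t\ge\log_2d+2$ equals the least squares estimator on the true support.*

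For a design with independent $N(0,1/4)$ entries and $n\ge Cd\log p$, these assumptions hold with high probability and with constant $\kappa$ (Raskutti et al., 2010). They also hold for the designs of Corollary 3.

Thus, on the same Gaussian design with $d\log p\ll n\ll\min\{p,d^2/\log^2p\}$ and $s\gg m\log p$, a non-convex penalty returns the oracle estimator in polynomial time. No convex regularizer recovers all supports there with polynomial error.

## 7. Concluding Remarks

We have shown that non-convexity is necessary for accurate support recovery at nearly linear sample size. On the best design, convexity costs a factor equal to the number of selected objects, up to logarithms.

The result concerns the regularized least squares estimator itself. Thresholding and reweighting are non-convex operations and are not covered. Two questions remain open: the threshold when the groups are much larger than the sparse component, and the number of false positives that a convex regularizer must make below the threshold.

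## Appendix

Throughout, we divide $y$ by $\sigma$ and multiply parameters by $\sqrt n/\sigma$. The model becomes $y=A\theta^*+w$ with $w\sim N(0,I)$, and nonzero coefficients have magnitude at least $b$. By (A1), $\|a_j\|\le1$ for all $j$.

### A. Proof of Proposition 1

Write $x_t=\sum_{i\in U_t}c_ia_i$. Replace each $c_i\in(-b,b)$, independently, by a random element of $\{-b,b\}$ with mean $c_i$. The expected squared change in $x_t$ is at most $db^2$. Hence there is a $\theta_t^*\in\Theta(b)$ with support $U_t$ and $\|A\theta_t^*-x_t\|\le b\sqrt d$.

Let $Q_t$ be the projection onto $V_{U_t}+V_{U_{t-1}}$, a space of dimension at most $2d$. Define

$$\Omega_t=\big\{w:\ \langle w,P_{U_t}^\perp x_{t-1}\rangle\ge\ell_t/4,\ \ \|Q_tw\|\le\sqrt{2d}+3\big\}.$$

By Gaussian concentration, $\mathbb P(\Omega_t)\ge\mathbb P(N(0,1)\ge1/4)-e^{-9/2}>0.39$. It suffices to find a $t$ such that, at the signal $\theta_t^*$, no $w\in\Omega_t$ gives a path point satisfying (2).

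Suppose there is no such $t$. For each $t$, choose $w_t\in\Omega_t$ and a path point $\hat\theta_t$ satisfying (2). Put $f_t=A\hat\theta_t\in V_{U_t}$ and $r_t=A\theta_t^*+w_t-f_t$. Then

$$\|f_t-x_t\|\le H,\qquad\|Q_tr_t\|\le E+\sqrt{2d}+3\le H,\qquad P_{U_t}^\perp r_t=P_{U_t}^\perp w_t.$$

Decompose

$$f_{t-1}-f_t=P_{U_t}^\perp x_{t-1}+(P_{U_t}x_{t-1}-x_t)+(f_{t-1}-x_{t-1})-(f_t-x_t).$$

All four terms lie in the range of $Q_t$. By (3),

$$\langle r_t,f_{t-1}-f_t\rangle\ \ge\ \ell_t/4-He_t-2H^2\ >\ 0.$$

So a small move from $\hat\theta_t$ toward $\hat\theta_{t-1}$ strictly reduces the residual norm for the data $A\theta_t^*+w_t$. If $R(\hat\theta_{t-1})\le R(\hat\theta_t)$, this move stays in the convex set $\{R\le R(\hat\theta_t)\}$, contrary to (1). Therefore $R(\hat\theta_{t-1})>R(\hat\theta_t)$ for every $t$ around the cycle, which is impossible. ∎

### B. Proof of Proposition 2

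Put $s_1=\lfloor s/(2D)\rfloor$ and $g_1=\lfloor s_{\mathcal G}/D\rfloor$. Then $s_1\ge2m$ and $s_1\ge s/(3D)$. For $0<x\le m$ it follows that

$$s_1+xg_1\ \ge\ \frac{s_1}2+\frac{xs_{\mathcal G}}D\ \ge\ \frac{s+xs_{\mathcal G}}{6D}.\tag{6}$$

Say that a set has *level* $h$ if it is a union of at most $hg_1$ groups and at most $1+h(s_1+2m-2)$ single indices. Sets of level at most $D$ are extendable, since $1+D(s_1+2m-2)\le s-1$.

For extendable $S$ and $j\notin S$, write $u(j|S)=P_S^\perp a_j/\|P_S^\perp a_j\|$. Note that (S) implies $\omega\le1$.

**Step 1: a list of correlated columns.** *Let $S$ have level $h<D$, and let $j\in J\setminus S$. There are distinct indices $i_1,\dots,i_K\notin S\cup\{j\}$, some of them marked, with the following properties. Put $S_t=S\cup\{i_1,\dots,i_t\}$ and $u_t=u(i_t|S_{t-1})$.*

1. *Every $S_t$ has level $h+1$.*
2. *Every marked $i_t$ belongs to $J$ and has $|\langle a_j,u_t\rangle|\ge\omega/2$.*
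3. *The sum of $|\langle a_j,u_t\rangle|$ over the marked indices, called the gain, is at least $\Lambda_0/D$.*

First append, unmarked, the members of $G(j)\setminus\{j\}$ that are not in $S$. Then repeat the following move. Let $S'$ be the current set, put $\xi=P_{S'}^\perp a_j$, and take $G,I,\tau$ from (S).

*Single move, if $s_1\ge g_1|I|$.* Append and mark one $i\in I$. It is not in $S'$, since $\langle a_i,\xi\rangle\ne0$. Its gain is $|\langle a_i,\xi\rangle|/\|P_{S'}^\perp a_i\|\ge\tau$.

*Group move, otherwise.* Let $\xi'$ denote the residual of $a_j$ on the current set, updated as indices are appended. Call $i\in I$ intact if $|\langle a_i,\xi'-\xi\rangle|\le\tau/2$. While an intact index exists, append and mark one.

An intact index has $|\langle a_i,\xi'\rangle|\in[\tau/2,2\tau]$. It is therefore new, and by (A2) its gain lies in $[\tau/2,2\tau/\nu]$. The $u_t$ are orthonormal, so after $N$ such additions $\|\xi'-\xi\|^2\le4N\tau^2/\nu^2$. When no intact index remains, (A1) gives

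$$|I|\tau^2/4\le\|A_G^\top(\xi'-\xi)\|^2\le4N\tau^2/\nu^2.$$

Hence $N\ge\nu^2|I|/16$, and the move gains at least $\nu^2|I|\tau/32$. Finish the move by appending the rest of $G$, unmarked.

Stop after the $s_1$-th single move or the $g_1$-th group move, whichever comes first. If $g_1=0$, only single moves occur.

At any moment we have added at most $g_1$ complete groups, $s_1$ indices from single moves, $m-1$ members of $G(j)$, and $m-1$ members of an unfinished group. This proves property 1. Property 2 holds because $\tau\ge\omega$.

For property 3, use $r\le|I|\le m$ and (6) to get

$$\tau\max\{s_1,g_1|I|\}\ \ge\ \frac\omega2\sqrt{\frac m{|I|}}\,(s_1+g_1|I|)\ \ge\ \frac\omega2\sqrt{(s_1+rg_1)(s_1+mg_1)}\ \ge\ \frac{32\Lambda_0}{\nu^2D}.$$

So each single move gains at least $\Lambda_0/(Ds_1)$, and each group move gains at least $\Lambda_0/(Dg_1)$. The stopping rule gives property 3.

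**Step 2: a long trajectory.** *Let $0\le h\le D$, let $S$ have level $D-h$, and let $j\in J\setminus S$. There are admissible sets $U_1,\dots,U_{2N}\supseteq S$, with $U_{2N}=S$, for which the trajectory*

$$z_0=u(j|S),\qquad z_t=P_{U_t}z_{t-1}$$

*has the following property. Each odd-numbered step has length at least $\nu(\omega/2)^h$, and these lengths sum to at least $(\Lambda_0/D)^h$.*

Any such trajectory stays orthogonal to $V_S$, so it ends at $0$.

We use induction on $h$. For $h=0$ take $U_1=U_2=S$. For $h\ge1$ take the list from Step 1, and let $t_1<\dots<t_B$ be its marked positions. Put $t_0=0$, $S_0=S$ and $\gamma_t=\langle z_0,u_t\rangle$. Then $|\gamma_t|\ge|\langle a_j,u_t\rangle|$.

Start with $U_1=S_K$. This step has length $\|P_{S_K}^\perp a_j\|/\|P_S^\perp a_j\|\ge\nu$. Next take $U_2=S_{t_B}$, which leads to the point $\sum_{t\le t_B}\gamma_tu_t$.

For $l=B,B-1,\dots,1$, suppose that the current point is

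$$\sum_{t<t_l}\gamma_tu_t+\gamma_{t_l}u_{t_l}.$$

Append the sequence given by the induction hypothesis for $(h-1,S_{t_l-1},i_{t_l})$. All its sets contain $S_{t_l-1}$. Hence the first sum stays fixed, while the last term follows the inductive trajectory multiplied by $\gamma_{t_l}$.

Replace the last set of this sequence, $S_{t_l-1}$, by its subset $S_{t_{l-1}}$. This alters only an even-numbered step, and it leads to $\sum_{t\le t_{l-1}}\gamma_tu_t$, as the next round requires. The final set is $S$.

Every odd-numbered step has length at least $\nu(\omega/2)^h$, by property 2. By property 3, these lengths sum to at least $\sum_l|\gamma_{t_l}|(\Lambda_0/D)^{h-1}\ge(\Lambda_0/D)^h$.

**Step 3: closing the loop.** By (S), the set $J$ has two distinct elements $j,j'$. Let $v,v'$ be the unit vectors along $a_j,a_{j'}$. Write

$$v=\phi_0v'+\psi\,u(j|\{j'\}),\qquad|\phi_0|\le1,\quad\nu\le\psi\le1.$$

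Take the trajectory of Step 2 with $h=D$ and $S=\{j'\}$, and put $x_t=\phi_tv'+\psi z_t\in V_{U_t}$. Here $\phi_t$ rises from $\phi_0$ to $1$. It changes only at odd steps, in proportion to their lengths. This sequence leads from $v$ to $v'$.

Since $v'\in V_{U_t}$, we have $\ell_t=\psi\|z_{t-1}-z_t\|$ and $e_t=\phi_t-\phi_{t-1}$. Even steps therefore have $e_t=0$. Odd steps satisfy

$$\ell_t\ge\ell_*:=\nu^2(\omega/2)^D,\qquad\frac{e_t}{\ell_t}\le\frac2{\nu(\Lambda_0/D)^D}\le\frac1{32H}.$$

Exchange $j$ and $j'$ to return from $v'$ to $v$. We obtain a cycle of alternating odd and even steps whose points have norm at most $\sqrt2$.

Put $\delta=\ell_*/(32H)$. Delete the endpoint of every even step with $\ell_t<\delta$. The remaining even steps are unchanged and have $\ell_t-4He_t\ge\delta$. The starting point of each odd step moves by less than $\delta$, so its new value of $\ell_t-4He_t$ is at least

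$$\tfrac78\ell_*-(1+4H)\delta\ \ge\ \ell_*/2\ \ge\ \delta.$$

Finally, multiply all points by $9H^2/\delta$. Then (3) holds at every step, and all norms are at most $288\sqrt2\,H^3/\ell_*\le408H^3/\ell_*$. ∎

### C. Proof of Proposition 3

We need a form of the Welch bound that survives projection. We obtain it from the determinant argument familiar from elliptical potential lemmas.

By (A2) and $m\le s$, the columns of a group are linearly independent, so $m\le n$. Choose a union of groups $J_0$ whose size $M$ satisfies $8n\log(2/\nu)\le M\le10n\log(2/\nu)$. For $J\subseteq J_0$, put

$$W(J)=I+\frac4{\nu^2}\sum_{i\in J}a_ia_i^\top.$$

With $x=M/n$, the arithmetic-geometric mean inequality gives

$$\frac1n\log\det W(J_0)\le\log\Big(1+\frac{4x}{\nu^2}\Big)\le\log(1+x)+2\log\frac2\nu\le0.34x+0.25x<x\log2.$$

Let $J$ minimize $2^{-|J|}\det W(J)$ over subsets of $J_0$. The value at $J_0$ is less than the value $1$ at the empty set, so $J\ne\emptyset$.

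For $j\in J$, minimality gives $\det W(J)\le2\det W(J\setminus\{j\})$. By the matrix determinant lemma, this is equivalent to $(4/\nu^2)a_ja_j^\top\preceq W(J\setminus\{j\})$. That is,

$$\langle a_j,\xi\rangle^2\le\frac{\nu^2}4\|\xi\|^2+\sum_{i\in J\setminus\{j\}}\langle a_i,\xi\rangle^2\qquad\text{for all }\xi.$$

Let $S$ be as in (S), and take $\xi=P_S^\perp a_j$. Then $\langle a_j,\xi\rangle=\|\xi\|^2\ge\nu^2$, so the last sum is at least $3\nu^4/4$. The members of $G(j)\setminus\{j\}$ contribute nothing to it. Hence some group $G\ne G(j)$ satisfies

$$\sum_{i\in J\cap G}\langle a_i,\xi\rangle^2\ge\frac{3\nu^4m}{4M}.$$

Order these absolute inner products as $\rho_1\ge\rho_2\ge\cdots$. Let $l$ maximize $l\rho_l^2$, and put $\tau=\rho_l$. Then $\sum_i\rho_i^2\le l\tau^2\log(em)$.

Let $I$ consist of the indices of ranks $\lceil l/2\rceil,\dots,l$. By the choice of $l$, their values lie in $[\tau,\sqrt2\,\tau]$. Also $|I|\ge l/2$, so

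$$|I|\tau^2\ge\frac{3\nu^4m}{8M\log(em)}\ge\frac{\nu^4m}{36nL}=\omega^2m.\qquad∎$$

### D. Proofs of Theorem 1 and Its Corollaries

**Theorem 1.** With the parameters of Proposition 3 we have $\Lambda_0=\Lambda$. Proposition 2 gives an $H$-staircase, and Proposition 1 gives the signal. The bound (5) follows because $b\sqrt d\le H$. ∎

**Corollary 1.** We may assume $p\ge8n\log(2/\nu)$. We have $H\le6p^{a+1/2}$. Take $D=\lceil\log(384p^{a+1/2}/\nu)\rceil$, which is at most $s/(4m)$ if $C$ is large. If $\Lambda\ge eD$, then (4) holds and no convex regularizer is selective. So $\Lambda<eD$, which rearranges to the claim. ∎

**Corollary 2.** We use two standard facts (Vershynin, 2018).

- The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$, with probability at least $1-2e^{-ct^2}$.
- For $M$ independent samples, the expected largest deviation of empirical frequencies over a class of VC dimension $V$ is at most $C\sqrt{V/M}$.

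By the first fact and a union bound, all $d$-column submatrices of $A$ have singular values in $[1/4,1]$, with probability at least $1-Ce^{-cn}$. This gives (A1), and (A2) with $\nu=1/4$.

Let $J$ be a union of groups of size $M\in[C_0n,2C_0n]$, with $C_0$ a large constant. For unit $z$, the set $\{x:1\le|\langle x,z\rangle|\le3/2\}$ has standard Gaussian measure greater than $0.18$. These sets are Boolean combinations of four half-spaces, so their VC dimension is $O(n)$. The second fact and the bounded differences inequality show that, with probability at least $1-e^{-cn}$,

$$\#\{i\in J:\ 1\le2\sqrt n\,|\langle a_i,z\rangle|\le3/2\}\ge M/8\qquad\text{for every unit }z.\tag{7}$$

Given $j$ and $S$ as in (S), apply (7) in the direction of $\xi=P_S^\perp a_j$. Discard the at most $d\le M/16$ indices in $S\cup\{j\}$, which include all of $G(j)$. Some other group contains a set $I$ of at least $m/16$ of the remaining indices.

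With $\tau=\|\xi\|/(2\sqrt n)\ge1/(8\sqrt n)$, condition (S) holds for $r=m/16$ and $\omega=1/(32\sqrt n)$. Thus $\Lambda_0\ge cd/\sqrt n$, and Propositions 1 and 2 apply. The sample size bound follows as in Corollary 1. ∎

**Corollary 3.** Let $n_0=C_1s$ and $p=\lceil C_0n_0\rceil$, with $C_1$ a large integer. By the preceding proof and the standard bound on the norm of a Gaussian matrix, there is an $n_0\times p$ matrix $A_0$ with three properties: it satisfies (7) with $n=n_0$ and $M=p$; its $s$-column submatrices have singular values in $[1/4,1]$; and $\|A_0\|\le C$.

Put $\Sigma=(I+A_0^\top A_0)/2$. Any $A$ with $A^\top A=\Sigma$ satisfies (A1), and (A2) with $\nu=1/\sqrt2$.

Write $P_S^\perp a_j=A\zeta$, where $\zeta$ is supported on $S\cup\{j\}$ and $\zeta_j=1$. For $i\notin S\cup\{j\}$,

$$\langle a_i,P_S^\perp a_j\rangle=\tfrac12(A_0^\top A_0\zeta)_i,\qquad\|A_0\zeta\|\ge\tfrac14.$$

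Applying (7) in the direction of $A_0\zeta$ gives (S) with $r=1$ and $\omega=1/(16\sqrt{n_0})$. Hence $\Lambda_0\asymp\sqrt s$. Apply Propositions 1 and 2 with $D=\lfloor\Lambda_0/e\rfloor$. Neither proposition involves $n$. ∎

### E. Proofs of the Upper Bounds

**Proposition 4.** Let $l=\min\{m,\lceil s/s_{\mathcal G}\rceil\}$, with $l=m$ if $s_{\mathcal G}=0$. Split each group into $\lceil m/l\rceil$ parts of size at most $l$. Make $A$ block diagonal, with the $t$-th part of every group in the $t$-th block. An admissible set has at most $d'=s+ls_{\mathcal G}$ columns in each block.

Give each block $n'=\lceil Cd'^2\log p\rceil$ rows and independent $N(0,1/(4n'))$ entries. If $ls_{\mathcal G}\ge s$, then

$$(m/l)d'^2\le4(ms_{\mathcal G})(ls_{\mathcal G})\le4kd.$$

Otherwise $l=m$ and $(m/l)d'^2=d^2\le2kd$. In both cases $n\le Ckd\log p$. The dense Gaussian design is the same construction with $l=m$ and any $n'\ge Cd^2\log p$.

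By Bernstein's inequality, with probability at least $1-1/p$, all entries of $4A^\top A-I$ have magnitude at most $1/(4d')$. Entries across blocks vanish, so

$$\sum_{i\in U}|4\langle a_i,a_j\rangle-\delta_{ij}|\le\tfrac14\qquad\text{for all }j\text{ and all admissible }U.$$

This gives (A1), (A2) with $\nu=1/4$, and $\|(A_U^\top A_U)^{-1}\|_{\infty\to\infty}\le16/3$.

We finish with the primal-dual witness argument (Wainwright, 2009), for the objective $\frac12\|y-A\theta\|^2+\lambda\|\theta\|_1$ with $\lambda=8\sqrt{\log p}$. With probability at least $1-2/p$, we have $\|A^\top w\|_\infty\le\lambda/4$. The minimizer restricted to $U=\operatorname{supp}\theta^*$ then has error $\Delta$ with $\|\Delta\|_\infty\le20\lambda/3$. For $j\notin U$,

$$|\langle a_j,w-A\Delta\rangle|\le\lambda/4+\|\Delta\|_\infty/16<\lambda.$$

So this restricted minimizer is the unique Lasso solution. It has $\|A\Delta\|\le C\sqrt{d\log p}$, and its support is $U$ if $b\ge7\lambda$. ∎

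**Proposition 5.** After rescaling, the loss is $\frac12\|y-A\theta\|^2$ and $\lambda=4\sqrt{\log p}$. Let $\theta^o$ be least squares on $U=\operatorname{supp}\theta^*$. With probability at least $1-4/p$,

$$\|A^\top(y-A\theta^o)\|_\infty\le\lambda/2,\qquad\|\theta^o-\theta^*\|_\infty\le2\sqrt{\log p/\kappa}\le b/4.$$

The first of these vectors vanishes on $U$.

Let $N_t=|T_t\triangle U|$, so that $N_0\le d$. Suppose $N_t\le d$, and put $\Delta=\theta^{t+1}-\theta^o$. The optimality condition for $\theta^{t+1}$ gives

$$\|A\Delta\|^2+\tfrac\lambda2\|\Delta_{U^c}\|_1\le\lambda\|\Delta_{T_t\triangle U}\|_1\le\lambda\sqrt{N_t}\,\|\Delta\|.$$

Hence $\|\Delta\|_1\le3\sqrt d\,\|\Delta\|$, and so $\|\Delta\|\le\lambda\sqrt{N_t}/\kappa$.

Each index in $T_{t+1}\triangle U$ has $|\Delta_j|\ge b/4$. Therefore $N_{t+1}\le16\|\Delta\|^2/b^2\le N_t/2$. For $t>\log_2d$ we get $N_t=0$, and then $\theta^{t+1}=\theta^o$. ∎
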